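# Tight Limits of Higher-Order Certified Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

The fastest certified unlearning methods store one vector per training sample and answer a deletion request by vector addition. We determine how much is gained by also storing vectors for pairs, triples, and all groups of at most $k$ samples. For smooth, strongly convex losses in the over-parameterized regime, the best excess risk after deleting $m>k$ of $n$ samples in dimension $d$ is of order

$$\frac{m^2}{n^2}+\frac1{k+1}\min\left\{1,\ \frac mn\Big(\frac{dm}{\epsilon^2n}\Big)^{1/(2k+1)}\right\}.$$

The upper and lower bounds match up to a factor $\log(1/\delta)^{1/(2k+1)}$, with constants independent of $k$. The lower bound holds for every learning algorithm, every choice of stored vectors, and every mean-zero noise. In particular, matching the risk of retraining requires groups of size $\Omega(\min\{m,n/m\})$, whereas logarithmic size suffices when the Hessian is Lipschitz.

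## 1 Introduction

Privacy law lets individuals withdraw their data, and the obligation can extend to models trained on that data. Retraining after every request is expensive. *Certified unlearning* therefore asks only for a model that is statistically indistinguishable from a retrained one (Ginart et al., 2019; Guo et al., 2020; Sekhari et al., 2021).

An attractive design does all the work before any request arrives. Qiao et al. (2025) precompute a vector for each sample and delete a set $U$ by adding the vectors of its members, followed by noise. They contrast this additivity with the opposite extreme, a table holding one retrained model for every possible $U$. For smooth, strongly convex losses, they state an excess risk of $O(1/(n-m))$ plus a term exponentially small in $n$.

A hierarchy connects the two extremes. A scheme of *order $k$* adds one stored vector for each group of at most $k$ deleted samples. Order $1$ is vector addition, order $k$ includes Taylor expansion of degree $k$ in the sample weights, and order $m$ is the full table. This raises the following question.

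> ***(Q)*** *What risk can certified unlearning of order $k$ achieve, if the learning algorithm may be redesigned freely? Which order is needed to match retraining?*

We answer ***(Q)*** for all orders at once. Our contributions are listed below and in Table 1.

- **A barrier linear in the order.** Every order-$k$ scheme has worst-case risk $\Omega(m/((k+1)n))$. For $m\le\sqrt n$, the rate $1/n$ therefore requires order $\Omega(m)$, a constant fraction of the order of the full table (Theorem 1, Corollary 4).
- **The cost of dimension at every order.** A higher-order fingerprinting argument raises this bound by the factor $(dm/(\epsilon^2n))^{1/(2k+1)}$, up to the cap $1/(k+1)$ (Theorem 2).
- **A matching scheme.** A truncated expansion of a bagged learner attains both bounds, which determines the deletion capacity (Theorem 3, Corollary 5).
- **A separation between regularity conditions.** With Lipschitz Hessians, the same scheme matches retraining at logarithmic order (Theorem 6).

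**Table 1: Summary of results.** Here $p=m/n$. Logarithms of $1/\delta$, the additive term $p^2$, and the cap $1/(k+1)$ are omitted from the first four rows.

| Order | Example | Optimal excess risk |
|---|---|---|
| $0$ | private training | $dp^2/\epsilon^2$ |
| $1$ | vector addition | $(dp^4/\epsilon^2)^{1/3}$ |
| $k<m$ | degree-$k$ expansion | $\frac p{k+1}(dp/\epsilon^2)^{1/(2k+1)}$ |
| $\log(d/\epsilon^2)\le k<m$ | degree-$k$ expansion | $p/k$ |
| $m$ | table of retrained models | $1/n+p^2$ |

### 1.1 Related Work

**Deletion capacity.** Assuming Lipschitz Hessians, Sekhari et al. (2021) delete about $n/d^{1/4}$ samples with a Newton step and ask whether this can be improved. Suriyakumar & Wilson (2022) reach the same capacity with the infinitesimal jackknife, which has order $1$. Higher-order expansions in the sample weights are studied by Giordano et al. (2019) and sketched efficiently by Gunn (2026), under assumptions on higher derivatives.

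**Lower bounds.** Huang & Canonne (2023) determine the capacity of unlearning by differential privacy, which corresponds to our case $k=0$. Regehr et al. (2026) study unrestricted schemes, and Radić et al. (2026) bound the information a scheme must retain. These results do not distinguish between orders $k\ge1$. The term $p^2$ applies to unrestricted schemes and is not new (Sekhari et al., 2021; Regehr et al., 2026). We include its short proof for completeness.

**Techniques.** We build on fingerprinting and score attacks (Bun et al., 2014; Dwork et al., 2015; Cai et al., 2023), replacing one score by a product of $k+1$ scores. Sampling from a finite table follows Bassily et al. (2019). Our hard losses use secret sharing from linear codes (Massey, 1993), whose link to polynomial approximation is developed by Bogdanov et al. (2016). The upper bounds draw on the stabilizing effect of bagging (Soloff et al., 2024) and on the small bias of averaged minimizers (Zhang et al., 2013).

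## 2 Problem Formulation

**Learning.** A dataset $S=(z_1,\dots,z_n)$ is drawn i.i.d. from $\mathcal D$. The population risk $F(\mathbf w)=\mathbb E_{z\sim\mathcal D}\,\ell(\mathbf w;z)$ has minimizer $\mathbf w^*\in\mathbb R^d$.

**Assumption 1.** For every $z$, the loss is twice continuously differentiable, $\lambda\mathbf I\preceq\nabla^2\ell(\cdot;z)\preceq M\mathbf I$, and $\|\nabla\ell(0;z)\|\le L$.

This is the assumption of Qiao et al. with one repair. No strongly convex function is Lipschitz on all of $\mathbb R^d$, so we bound the gradient at the origin, which makes the loss Lipschitz on bounded sets.

We rescale so that $\lambda=1/2$ and $L=1$, and we fix $M\ge3/2$. The excess risk then lies between $\frac14\|\mathbf w-\mathbf w^*\|^2$ and $\frac M2\|\mathbf w-\mathbf w^*\|^2$. Unless stated otherwise, constants hidden by $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $M$.

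**Unlearning.** Let $\tilde{\mathbf w}(S,U)$ be the random output of a scheme that trains on $S$ and then receives a request $U\subseteq[n]$. The scheme may depend on $\ell,n,m,\epsilon,\delta$. Write $X\approx_{\epsilon,\delta}X'$ if $\Pr(X\in E)\le e^\epsilon\Pr(X'\in E)+\delta$ for all events $E$, and the same holds with $X$ and $X'$ exchanged.

**Definition 1** (Sekhari et al., 2021). A scheme is *$(\epsilon,\delta)$-certified* if $\tilde{\mathbf w}(S,U)\approx_{\epsilon,\delta}\tilde{\mathbf w}(S\setminus U,\emptyset)$ whenever $|S|=n$ and $|U|\le m$.

**Definition 2.** A scheme has *order $k$* if, for every $S$ of size $n$, there are vectors $\mathbf a_Q(S)$ such that

$$\mathbb E\,\tilde{\mathbf w}(S,U)=\sum_{Q\subseteq U,\ |Q|\le k}\mathbf a_Q(S)\qquad\text{for all }|U|\le m.$$

Equivalently, the mean output is a polynomial of degree at most $k$ in the deletion indicators. Only the mean is constrained. The stored vectors may be random, and the law of the mean-zero noise may depend on both $S$ and $U$.

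The minimax risk of order $k$ is

$$\mathcal R_k=\sup_\ell\ \inf_{\text{scheme}}\ \sup_{\mathcal D}\ \mathbb E_S\max_{|U|\le m}\mathbb E\big[F(\tilde{\mathbf w}(S,U))-F(\mathbf w^*)\,\big|\,S\big],$$

where $\ell$ satisfies Assumption 1 and the scheme is certified and of order $k$. Throughout, $1\le m\le n/2$, $0<\epsilon\le1$, $0<\delta\le1/2$, and

$$p=\frac mn,\qquad r=k+1,\qquad \tau=\frac d{\epsilon^2},\qquad \tau_\delta=2\tau\ln\frac{1.25}\delta .$$

## 3 Main Intuition

Suppose the data are spread over $b$ orthogonal directions, each of mass about $1/b$. Changing all these masses by a constant factor moves the mean by about $b^{-1/2}$. A learner with risk well below $1/b$ must therefore react to such changes.

We group the directions into blocks of size $10r$. The loss makes the minimizer display one bit per block. This bit is read from a codeword and is uncorrelated with every polynomial of degree $k$.

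***Case 1 (a request can cover a block).*** This happens when $b\gtrsim r/p$. The pattern of deletions can spell a codeword, and an update of order $k$ cannot compute its bit. A single wrong block would be harmless. However, the retained data do not reveal which block was touched. Certification thus forces the learner to be inaccurate on a typical block, and the risk is $\Omega(p/r)$.

***Case 2 (a request covers only part of a block).*** We attach many random signs to each sample. An accurate model correlates with products of the signs of $r$ groups of samples. At order $k$, its mean is a signed sum of $2^r-1$ mean outputs, each of which has forgotten at least one group. In high dimension, these outputs are nearly orthogonal to the product, which forces a larger risk.

Conversely, a model trained on a random subsample of size $b$ has risk $O(1/b)$, and a request meets that subsample in about $bp$ points. When $bp\ll r$, interactions of order above $k$ are exponentially small in $r$.

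## 4 Theoretical Analysis and Algorithm Design

### 4.1 Lower Bound Analysis

**Theorem 1 (Order Barrier).** *If $d\ge50r/p$ and $\delta\le p/50$, then $\mathcal R_k\gtrsim p^2+p/r$.*

See Appendix B.2 for the proof. For $k<m$, the dimension condition holds whenever $d\ge50n$. To state the dependence on dimension, define

$$\Psi_k(t)=p^2+\frac1{k+1}\min\big\{1,\ p\,(pt)^{1/(2k+1)}\big\}.$$

**Theorem 2 (Dimension Barrier).** *If $d\ge50r/p$ and $\max\{\delta,2^{-m}\}\le\epsilon^2/d$, then $\mathcal R_k\gtrsim\Psi_k(\tau)$.*

See Appendix B.3 for the proof.

### 4.2 Unlearning Algorithm Design

For a real $b>0$ and $J\subseteq[n]$, let

$$\mathbf v(J)=\arg\min_{\mathbf w}\ \sum_{i\in J}\ell(\mathbf w;z_i)+\tfrac14\big(b/2-|J|\big)_+\|\mathbf w\|^2 .$$

Put $C_0=8(1+M)$.

> **Algorithm 1: Bagged unlearning of order $k<m$**, with parameter $0<\theta\le1/2$.
>
> **Stage I: Learning.** Set $b=\theta r/(2ep)$. Let $J$ contain each index independently with probability $b/n$, and define $\mathbf f(U)=\mathbb E_J\,\mathbf v(J\setminus U)$. On a dataset with fewer than $n$ samples, treat the missing positions as deleted.
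>
> **Stage II: Precomputing.** For $|Q|\le k$, store $\mathbf a_Q=\sum_{Q'\subseteq Q}(-1)^{|Q\setminus Q'|}\mathbf f(Q')$.
>
> **Stage III: Unlearning.** Set $\Delta=2C_0\theta^r/b$ and draw $\mathbf n\sim\mathcal N(0,\tau_\delta\Delta^2\mathbf I/d)$. Return $\sum_{Q\subseteq U,\,|Q|\le k}\mathbf a_Q+\mathbf n$.

The *exact variant* instead takes $b=k$, lets $J$ be a uniformly random $k$-subset, and adds no noise.

**Theorem 3 (Matching Guarantee).** *If $k<m$ and $p\tau_\delta\ge1$, then $\mathcal R_k\lesssim\Psi_k(\tau_\delta)$.*

See Appendix B.4 for the proof. The gap to Theorem 2 is $O(\log(1/\delta)^{1/(2k+1)})$, which is constant once $k\ge\log\log(1/\delta)$.

### 4.3 Required Order and Deletion Capacity

The table of retrained empirical minimizers has order $m$ and risk $O(1/n+p^2)$.

**Corollary 4 (Order Needed to Match Retraining).** *Let $d\ge50n$, $\delta\le p/50$ and $K\ge1$. If $\mathcal R_k\le K(1/n+p^2)$, then*

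$$k+1\gtrsim \min\{m,\ n/m\}/K .$$

*Conversely, $k=\min\{m,\lceil n/m+\ln\tau_\delta\rceil\}$ gives $\mathcal R_k\lesssim1/n+p^2$.*

**Corollary 5 (Deletion Capacity).** *There are constants $c,C>0$ with the following property. Assume $k<m$, the hypotheses of Theorem 2, and $\gamma\le c/(k+1)$. Put*

$$m^*(t)=n\cdot\min\big\{\sqrt\gamma,\ (k+1)\,\gamma\,(\gamma t)^{-1/(2k+2)}\big\}.$$

*Then $\mathcal R_k\le\gamma$ requires $m\le C\,m^*(\tau)$, and it holds whenever $m\le c\,m^*(\tau_\delta)$.*

See Appendix B.5 for both proofs. At fixed order, accuracy and privacy parameters, the capacity scales as $n/d^{1/(2k+2)}$. The dimension stops mattering near $k=\log d$. From there on, the capacity grows only linearly in $k$.

### 4.4 Comparison to Existing Approaches

**Hessian-free unlearning.** The algorithm of Qiao et al. has order $1$. Their generalization guarantee, read with a constant contraction factor $\rho<1$, would give risk $O(1/n)$ in polynomial dimension. Theorem 1 rules this out for growing $m$, however the vectors are computed. The discrepancy comes from the step sizes $\eta_t$, which decay geometrically in their analysis. Step $t$ has contraction bound at least $1-\lambda\eta_t$, so $\rho$ is not bounded away from $1$.

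**Newton step and infinitesimal jackknife.** These methods assume a Lipschitz Hessian, which Assumption 1 does not. The difference has a large effect on the required order.

**Theorem 6 (Lipschitz Hessians).** *Suppose in addition that every $\nabla^2\ell(\cdot;z)$ is $H$-Lipschitz. If $k<m$ and $4^{k+1}\ge\tau_\delta$, then Algorithm 1 with $\theta=1/2$ is certified and has risk $O_{M,H}(1/n+p^2)$.*

See Appendix B.4 for the proof. Take $m=\lfloor\sqrt n\rfloor$, $d\ge50n$, $\delta\le p/50$, and $\tau_\delta$ polynomial in $n$. Matching retraining then takes order $O(\log n)$ with Lipschitz Hessians, and order $\Theta(\sqrt n)$ under Assumption 1 alone.

## 5 Conclusion

We determined the minimax risk of certified unlearning at every order between private training and the full table of retrained models. The first logarithmically many orders remove the cost of dimension. Further orders reduce the risk only in proportion to $1/k$. Under smoothness and strong convexity alone, optimal accuracy for $m\le\sqrt n$ deletions requires interactions among a constant fraction of the deleted samples.

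## A Limitations and Future Work

1. The lower bounds concern the polynomial form of the update. They do not cover nonlinear post-processing, such as inverting a Hessian that depends on the request. Indeed, our hard losses can be unlearned exactly by storing the sum of the samples and re-solving.
2. Algorithm 1 shows that the bounds are attained, and we make no efficiency claim for it. It stores up to $\sum_{j\le k}\binom nj$ vectors and is certified for a single release.
3. The logarithmic gap, the regime $d\ll r/p$, and the exact rate under Lipschitz Hessians are not settled here.

## B Proofs

### B.1 Preliminaries for the Lower Bounds

Put $q=10r$.

**Lemma 7.** *There are $\mathcal C\subseteq\{\pm1\}^q$ and $s:\mathcal C\to\{\pm1\}$ with the following properties. Distinct words of $\mathcal C$ differ in at least $r$ places. For uniform $\mathbf c\in\mathcal C$ and every polynomial $P$ of degree at most $k$, we have $\mathbb E[s(\mathbf c)P(\mathbf c)]=0$.*

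*Proof.* Identify $\{\pm1\}^q$ with $\mathbb F_2^q$. A Hamming ball of radius $k$ has size $V<2^{q/2}$, because the binary entropy of $1/10$ is below $1/2$.

Let $\mathcal C$ be a maximal subspace with no nonzero word of weight at most $k$. Every vector lies within distance $k$ of $\mathcal C$, since otherwise it could be adjoined. Hence $|\mathcal C|\ge2^q/V$ and $|\mathcal C^\perp|\le V$.

As $V^2<2^q$, some vector $\mathbf u$ has distance greater than $k$ from $\mathcal C^\perp$. Set $s(\mathbf c)=(-1)^{\mathbf u\cdot\mathbf c}$. Its product with any monomial of degree at most $k$ is a nontrivial character of $\mathcal C$, and so has mean zero. ∎

**Lemma 8.** *There are a universal $\beta\in(0,1/8]$ and a smooth $\phi:\mathbb R^{q+1}\to\mathbb R$ with $\frac12\mathbf I\preceq\nabla^2\phi\preceq\frac32\mathbf I$ and $\nabla\phi(0)=0$, such that the following holds. For $\mathbf x\in\mathbb R^q$, let $\beta\,\Gamma(\mathbf x)$ be the last coordinate of $(\nabla\phi)^{-1}(\mathbf x/\sqrt q,0)$. Then*

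$$\Gamma=s\text{ on }\mathcal C,\qquad\Gamma(0)=0,\qquad|\Gamma|\le\frac1{4\beta},\qquad|\Gamma(\mathbf x)-\Gamma(\mathbf x')|\le\frac{2\|\mathbf x-\mathbf x'\|}{\beta\sqrt q}.$$

*Proof.* Fix a smooth $\chi$ equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. Let $\psi(\mathbf w)=w_{q+1}\chi(\|\mathbf w\|)$. Its Hessian is bounded in operator norm independently of $q$. With $\hat{\mathbf c}=(\mathbf c/\sqrt q,0)$, put

$$\phi(\mathbf w)=\tfrac12\|\mathbf w\|^2-\beta\sum_{\mathbf c\in\mathcal C}s(\mathbf c)\,\psi(\mathbf w-\hat{\mathbf c}).$$

The centres are unit vectors at mutual distance at least $\sqrt{4r/q}>1/2$. The supports are therefore disjoint and avoid the origin, and a small universal $\beta$ gives the Hessian bounds.

Within distance $1/8$ of $\hat{\mathbf c}$, we have $\nabla\phi(\mathbf w)=\mathbf w-\beta s(\mathbf c)\mathbf e_{q+1}$, which gives $\Gamma(\mathbf c)=s(\mathbf c)$. Off the supports, $\nabla\phi(\mathbf w)=\mathbf w$, and on them $|w_{q+1}|\le1/4$. This gives $\Gamma(0)=0$ and the bound on $|\Gamma|$. Finally, $(\nabla\phi)^{-1}$ is $2$-Lipschitz. ∎

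**The hard losses.** Split some of the coordinates into *cells* $\mathbf w_g\in\mathbb R^{q+1}$. For a scale $\sigma>0$ and samples $\|z\|\le1$, set

$$\ell(\mathbf w;z)=\sum_g\sigma^2\phi(\mathbf w_g/\sigma)+\tfrac12\|\mathbf w_{\rm rest}\|^2-\langle z,\mathbf w\rangle. \tag{1}$$

This loss satisfies Assumption 1. Let $Y_g(\mathbf w)$ be the last coordinate of cell $g$ divided by $\beta\sigma$. If $\mathbb Ez$ equals $\sigma(\mathbf x/\sqrt q,0)$ on cell $g$, then $Y_g(\mathbf w^*)=\Gamma(\mathbf x)$.

**Tables.** In Appendices B.1–B.3, fix any $\gamma>4\mathcal R_k$. For every admissible loss there is then a certified order-$k$ scheme whose mean squared distance to $\mathbf w^*$ is at most $\gamma$. This holds for every distribution and every choice of requests that is independent of the scheme's coins. It suffices to bound $\gamma$ from below.

A *table* $\mathbf z$ assigns a sample to each of finitely many labels. Drawing $n$ labels uniformly and independently gives an i.i.d. dataset $S(\mathbf z)$, with population minimizer $\mathbf w^*(\mathbf z)$. For a set $I$ of labels, let $U_I$ be the set of positions whose label lies in $I$. Define

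$$W(\mathbf z,I)=\begin{cases}\tilde{\mathbf w}(S(\mathbf z),U_I)&\text{if }|U_I|\le m,\\ \mathbf w^*(\mathbf z)&\text{otherwise.}\end{cases}$$

We use three facts.

- **(F1)** $\mathbb E\|W(\mathbf z,I)-\mathbf w^*(\mathbf z)\|^2\le\gamma$ for all $\mathbf z$ and $I$.
- **(F2)** Suppose $\mathbf z$ and $\mathbf z'$ agree outside $I$. Conditionally on any draw of labels with $|U_I|\le m$, we have $W(\mathbf z,I)\approx_{2\epsilon,4\delta}W(\mathbf z',I)$. Indeed, the retained datasets coincide, so Definition 1 applies twice.
- **(F3)** Among sets $I$ on which $\mathbf z$ vanishes, the law of $W(\mathbf z,I)$ depends only on $|I|$. Indeed, permuting the labels that carry $0$ preserves the joint law of the dataset and the request.

The next lemma is a standard step in fingerprinting arguments.

**Lemma 9.** *If real random variables satisfy $Z\approx_{2\epsilon,4\delta}Z'$, then*

$$|\mathbb EZ-\mathbb EZ'|\le7\epsilon\,\mathbb E|Z'|+2\sqrt\delta\,(\|Z\|_2+\|Z'\|_2).$$

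*Proof.* Their densities $f,f'$ with respect to a common measure obey

$$|f-f'|\le(e^{2\epsilon}-1)f'+(f-e^{2\epsilon}f')_++(f'-e^{2\epsilon}f)_+.$$

The last two terms have mass at most $4\delta$ each and are bounded by $f$ and $f'$ respectively. Integrate against $|x|$, apply Cauchy–Schwarz, and use $e^{2\epsilon}-1\le7\epsilon$. ∎

### B.2 Detailed Proof of Theorem 1

Let $B_0=\lceil2/p\rceil\le2.5/p$. The hypotheses give $B_0(q+1)\le d$, $\delta\le1/100$ and $\delta B_0\le1/20$.

**The term $p/r$.** Use loss (1) with $B_0$ cells and $\sigma=1/(2B_0\sqrt q)$. The labels are the triples $(i,t,\varsigma)\in[B_0]\times[q]\times\{\pm1\}$. A *live* label carries $\varsigma$ times the $t$-th basis vector of cell $i$. Any other label carries $0$.

Draw independent uniform codewords $\mathbf c_1,\dots,\mathbf c_{B_0}$ and an independent uniform index $i$. Define two tables.

- In $\mathbf z'$, the live labels are all $(j,t,c_{jt})$. Thus $Y_j(\mathbf w^*(\mathbf z'))=s(\mathbf c_j)$ for every $j$.
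- In $\mathbf z$, the labels of $I=\{(i,t,-c_{it}):t\in[q]\}$ are live as well. This table does not depend on $\mathbf c_i$, and $Y_i(\mathbf w^*(\mathbf z))=\Gamma(0)=0$.

Let $\mathcal E$ be the event that at most $m$ drawn labels have first component $i$. Markov's inequality gives $\Pr(\mathcal E)\ge1/2$. Set

$$Z=1_{\mathcal E}\big(1-s(\mathbf c_i)Y_i(W(\mathbf z,I))\big),\qquad Z'=1_{\mathcal E}\big(1-s(\mathbf c_i)Y_i(W(\mathbf z',I))\big).$$

By (F2), $Z\approx_{2\epsilon,4\delta}Z'$.

Condition on $i$, the other codewords, and a draw of labels in $\mathcal E$. The dataset $S(\mathbf z)$ is now fixed, while $\mathbf c_i$ is still uniform. A position with label $(i,t,\varsigma)$ has deletion indicator $(1-\varsigma c_{it})/2$. The mean output is therefore a polynomial of degree at most $k$ in $\mathbf c_i$. Lemma 7 gives

$$\mathbb EZ=\Pr(\mathcal E)\ge\tfrac12 .$$

Put $\eta^2=\gamma/(B_0\beta^2\sigma^2)=40B_0r\gamma/\beta^2$. By (F1), $\|Z\|_2\le1+\eta\sqrt{B_0}$. By (F3), given the codewords, the law of $W(\mathbf z',I)$ does not depend on $i$. Averaging over $i$ and applying (F1) therefore gives $\|Z'\|_2\le\eta$. Lemma 9 yields

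$$\tfrac12\le8\eta+2\sqrt\delta\,\big(1+\eta\sqrt{B_0}+\eta\big)\le\tfrac15+9\eta .$$

Hence $\eta\ge1/30$. With $c_0=\beta^2/40960$, this implies

$$\gamma\ge\frac{c_0}{B_0r}\gtrsim\frac pr. \tag{2}$$

**The term $p^2$.** Use loss (1) with no cells, and take $B_0$ labels. In the table $\mathbf z^\pm$, label $1$ carries $\pm\mathbf e_1$ and all others carry $0$. Then $\mathbf w^*(\mathbf z^\pm)=\pm\mathbf e_1/B_0$.

The event $\mathcal E=\{|U_{\{1\}}|\le m\}$ has probability at least $1/2$. Put $\eta=B_0\sqrt\gamma$ and

$$Z_\pm=1_{\mathcal E}\big(1-B_0\langle\mathbf e_1,W(\mathbf z^\pm,\{1\})\rangle\big).$$

By (F1), $\|Z_+\|_2\le\eta$ and $\|Z_--2\cdot1_{\mathcal E}\|_2\le\eta$. By (F2) and Lemma 9,

$$1-\eta\le\mathbb EZ_-\le8\eta+\tfrac15(2+2\eta).$$

Thus $\eta\ge1/16$ and $\gamma\gtrsim p^2$. ∎

### B.3 Detailed Proof of Theorem 2

We have $\delta\le1/d\le p/50$, so Appendix B.2 applies and supplies the term $p^2$.

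Set $B=\lfloor c_0/(r\gamma)\rfloor$. If $B=0$, then $\gamma>c_0/r$ and we are done. Otherwise $1\le B\le B_0$ by (2). Put

$$N=\Big\lceil\max\Big\{\frac{448}{\beta^2},\ \frac1{pB}\Big\}\Big\rceil,\qquad D=\Big\lfloor\frac d{B(q+1)}\Big\rfloor\ge1,\qquad\sigma=\frac1{8B\sqrt{qD}} .$$

Use loss (1) with cells $(i,j)\in[B]\times[D]$.

**Step 1: a random table.** For an $r$-subset $R\subseteq[q]$, let $\nu_R$ be the product measure that is uniform on $[-\frac12,\frac12]$ in the coordinates of $R$ and uniform on $\{\pm\frac12\}$ elsewhere. Each cell independently draws a bias vector $\boldsymbol\mu_{ij}$ as follows.

- With probability $1/2$, it is a *code cell*, and $\boldsymbol\mu_{ij}=\mathbf c/2$ for uniform $\mathbf c\in\mathcal C$.
- Otherwise it *picks* a uniform $r$-subset $R$ and draws $\boldsymbol\mu_{ij}\sim\nu_R$.

Given the biases, draw independent signs $\xi_{ijtl}$ of mean $\mu_{ijt}$, for $t\in[q]$ and $l\in[N]$.

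There are $BqN$ labels $(i,t,l)$, each live independently with probability $1/2$. A live label carries the unit vector with entry $\xi_{ijtl}/\sqrt D$ at coordinate $t$ of cell $(i,j)$, for each $j\in[D]$. A dead label carries $0$. A further $BqN$ *spare* labels always carry $0$. Call this table $\mathbf z$.

The population mean on cell $(i,j)$ is $\sigma(\mathbf x_{ij}/\sqrt q,0)$, where

$$x_{ijt}=\frac4N\sum_{l:\,(i,t,l)\text{ live}}\xi_{ijtl}.$$

The choice of $B$ gives $\gamma/(BD\beta^2\sigma^2)=640Br\gamma/\beta^2\le1/64$. By (F1), for every realization of the table and every $I$, the output $W=W(\mathbf z,I)$ satisfies

$$\frac1{BD}\sum_{i,j}\mathbb E\big(Y_{ij}(W)-\Gamma(\mathbf x_{ij})\big)^2\le\frac1{64},\qquad\frac1{BD}\sum_{i,j}\mathbb E\,Y_{ij}(W)^2\le\frac1{\beta^2}. \tag{3}$$

The second inequality uses $|\Gamma|\le1/(4\beta)$.

**Step 2: accuracy forces a correlation of order $r$.** Define the polynomial

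$$h(\boldsymbol\mu)=\sum_{\xi\in\{\pm1\}^{q\times N}}\ \prod_{t,l}\frac{1+\xi_{tl}\mu_t}2\cdot\frac1{BD}\sum_{i,j}\mathbb E\big[Y_{ij}(W(\mathbf z,\emptyset))\,\big|\,\xi_{ij}=\xi\big].$$

It is the mean value of $Y_{ij}$ given that the cell has bias $\boldsymbol\mu$, averaged over cells.

In a code cell, $x_{ijt}$ has mean $c_t$ and variance $7/N$. Lemma 8 gives $\mathbb E|\Gamma(\mathbf x_{ij})-s(\mathbf c)|\le\frac2\beta\sqrt{7/N}\le\frac14$. By (3), the mean of $|Y_{ij}-\Gamma(\mathbf x_{ij})|$ conditional on being a code cell, averaged over cells, is at most $2\cdot\frac18$. Consequently

$$\mathbb E_{\mathbf c}\,[s(\mathbf c)h(\mathbf c/2)]\ge\tfrac12 .$$

Expand $h(\mathbf x/2)=\sum_T\hat h_T\prod_{t\in T}x_t$ on $\{\pm1\}^q$. By Lemma 7, the terms with $|T|\le k$ contribute nothing to this expectation. Hence some $T$ with $|T|\ge r$ has $|\hat h_T|\ge2^{-q-1}$.

Fix $R\subseteq T$ of size $r$, and let $\partial_R$ denote the mixed derivative in the coordinates of $R$. The fundamental theorem of calculus, applied in each of these coordinates, gives

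$$\hat h_T=2^{-r}\,\mathbb E_{\boldsymbol\mu\sim\nu_R}\Big[\prod_{t\in T\setminus R}(2\mu_t)\ \partial_Rh(\boldsymbol\mu)\Big].$$

For $\mathbf l=(l_t)\in[N]^R$, define

$$V^{\mathbf l}_{ij}=1[(i,j)\text{ picked }R]\prod_{t\in T\setminus R}(2\mu_{ijt})\prod_{t\in R}\frac{\xi_{ijtl_t}}{2(1+\xi_{ijtl_t}\mu_{ijt})},\qquad\Lambda^{\mathbf l}_i(\mathbf w)=\frac1D\sum_jV^{\mathbf l}_{ij}\,Y_{ij}(\mathbf w).$$

Then $|V^{\mathbf l}_{ij}|\le1$, and each factor indexed by $t\in R$ has mean zero given the biases.

From now on, let $i$ be uniform in $[B]$ and independent of everything else. Applying $\partial_R$ to the product in the definition of $h$ multiplies it by $\prod_{t\in R}\sum_l\xi_{tl}/(1+\xi_{tl}\mu_t)$. A cell picks $R$ with probability $1/(2\binom qr)$. Therefore

$$\Big|\sum_{\mathbf l}\mathbb E\,\Lambda^{\mathbf l}_i(W(\mathbf z,\emptyset))\Big|=\frac{|\hat h_T|}{2\binom qr}\ge2^{-2q-2}. \tag{4}$$

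**Step 3: certification makes each correlation small.** Fix $\mathbf l$ and drop it from the notation. For $A\subseteq R$, let $I_A=\{(i,t,l_t):t\in A\}$. Set

$$\mathcal E=\{|U_{I_R}|\le m\},\qquad Z_A=1_{\mathcal E}\,\Lambda_i(W(\mathbf z,I_A)).$$

Condition on everything except the scheme's coins. On $\mathcal E$, the mean output is a polynomial of degree less than $r$ in the $r$ indicators $1[t\in A]$. Its full alternating sum vanishes, so

$$\sum_{A\subseteq R}(-1)^{|A|}\,\mathbb EZ_A=0. \tag{5}$$

Let $A\ne\emptyset$. Obtain $\mathbf z'$ from $\mathbf z$ by making the labels of $I_A$ dead, and put $Z'_A=1_{\mathcal E}\Lambda_i(W(\mathbf z',I_A))$. By (F2), $Z_A\approx_{2\epsilon,4\delta}Z'_A$. Since $\Lambda_i^2\le\frac1D\sum_jY_{ij}^2$, inequality (3) gives

$$\|Z_A\|_2,\quad\|Z'_A\|_2,\quad\|\Lambda_i(W(\mathbf z,\emptyset))\|_2\ \le\ \sqrt B/\beta. \tag{6}$$

Fix $t\in A$. The signs $(\xi_{ijtl_t})_{j\in[D]}$ do not enter $\mathbf z'$. Given all other randomness, the variables $V_{ij}$, $j\in[D]$, are therefore independent and centred, while $W(\mathbf z',I_A)$ and $\mathcal E$ are fixed. Hence

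$$\mathbb EZ'_A=0,\qquad\mathbb E(Z'_A)^2\le\frac1{D^2}\,\mathbb E\sum_jY_{ij}(W(\mathbf z',I_A))^2 .$$

By (F3), we may replace $I_A$ on the right by a fixed set $I^0$ of $|A|$ spare labels. Given $i$, the table $\mathbf z'$ is distributed as $\mathbf z$ conditioned on the labels of $I_A$ being dead. That event has probability at least $2^{-r}$. Averaging over $i$ and using (3),

$$\mathbb E(Z'_A)^2\le\frac{2^r}{BD^2}\sum_{i,j}\mathbb E\,Y_{ij}(W(\mathbf z,I^0))^2\le\frac{2^r}{\beta^2D}.$$

Now apply Lemma 9, using (6) and $\delta\le\epsilon^2/(BD)$. This gives

$$|\mathbb EZ_A|\le\frac{11\cdot2^{r/2}\,\epsilon}{\beta\sqrt D}\qquad(A\ne\emptyset). \tag{7}$$

It remains to control the complement of $\mathcal E$. The count $|U_{I_R}|$ is binomial with mean $n/(20BN)\le m/20$. Thus

$$\Pr(\mathcal E^c)\le(e/20)^m\le2^{-m}\le\epsilon^2/(BD).$$

By (6) and Cauchy–Schwarz, $\mathcal E^c$ contributes at most $\epsilon/(\beta\sqrt D)$ to $|\mathbb E\Lambda_i(W(\mathbf z,\emptyset))|$. Together with (5) and (7), this yields

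$$|\mathbb E\,\Lambda_i(W(\mathbf z,\emptyset))|\le\frac{11\cdot4^r\,\epsilon}{\beta\sqrt D}. \tag{8}$$

**Step 4: conclusion.** Sum (8) over the $N^r$ choices of $\mathbf l$ and compare with (4). Since $q=10r$, we obtain $D/\epsilon^2\le(C_1N)^{2r}$ for a universal $C_1$.

Let $u=1/(pB)\ge0.4$. Then $N\lesssim u$ and $D\ge d/(22rB)=dpu/(22r)$. It follows that $p\tau\le(C_2u)^{2r-1}$ for a universal $C_2$. Finally, $B\ge c_0/(2r\gamma)$ gives

$$\gamma\ge\frac{c_0\,pu}{2r}\gtrsim\frac pr\,(p\tau)^{1/(2k+1)}.\qquad∎$$

### B.4 Detailed Proofs of Theorems 3 and 6

**Stability.** The objective defining $\mathbf v(J)$ is $\frac12\max\{|J|,b/2\}$-strongly convex, and its gradient at $0$ has norm at most $|J|$. So $\|\mathbf v(J)\|\le2$, and likewise $\|\mathbf w^*\|\le2$. On this ball, adding one index changes the gradient of the objective by at most $(1+2M)+1$. Hence

$$\|\mathbf v(J\cup\{i\})-\mathbf v(J)\|\le C_0/b. \tag{9}$$

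In both variants, $b\le n$, the set $J$ is exchangeable, $\mathbb E|J|=b$, and $\operatorname{Var}|J|\le b$. For $|U|\le m$, inequality (9) gives

$$\|\mathbf f(U)-\mathbf f(\emptyset)\|\le\frac{C_0}b\,\mathbb E|J\cap U|\le C_0p. \tag{10}$$

**Accuracy.** Given $J$ with $|J|\ge b/2$, the point $\mathbf v(J)$ is the empirical minimizer of $|J|$ i.i.d. samples. Their gradients at $\mathbf w^*$ are independent and centred. Strong convexity therefore gives $\mathbb E\|\mathbf v(J)-\mathbf w^*\|^2\le4(1+2M)^2/|J|$. Chebyshev's inequality gives $\Pr(|J|<b/2)\le4/b$. By Jensen's inequality,

$$\mathbb E_S\|\mathbf f(\emptyset)-\mathbf w^*\|^2\lesssim1/b. \tag{11}$$

**Certification.** By Möbius inversion, $\mathbf f(U)=\sum_{Q\subseteq U}\mathbf a_Q$, where $\mathbf a_Q$ is defined by the formula of Stage II for all $Q$.

For $Q\neq\emptyset$, the alternating sum of $\mathbf v(J\setminus Q')$ over $Q'\subseteq Q$ vanishes unless $Q\subseteq J$. In that case, (9) bounds its norm by $2^{|Q|}C_0/b$. In Algorithm 1 we thus have $\|\mathbf a_Q\|\le(2b/n)^{|Q|}C_0/b$, and

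$$\Big\|\sum_{Q\subseteq U,\ |Q|\ge r}\mathbf a_Q\Big\|\le\frac{C_0}b\sum_{j\ge r}\Big(\frac{2ebp}j\Big)^j\le\frac{C_0}b\sum_{j\ge r}\theta^j\le\Delta .$$

By exchangeability, training on $S\setminus U$ with an empty request returns $\mathbf f(U)+\mathbf n$. The two outputs in Definition 1 are therefore Gaussians with means at most $\Delta$ apart and coordinate variance $2\ln(1.25/\delta)\Delta^2/\epsilon^2$. Such Gaussians are $(\epsilon,\delta)$-indistinguishable (Dwork & Roth, 2014, Theorem A.1; the boundary cases follow by continuity).

By (10), the risk of Algorithm 1 is at most a constant times

$$\mathbb E_S\|\mathbf f(\emptyset)-\mathbf w^*\|^2+p^2+\tau_\delta\Delta^2. \tag{12}$$

*Proof of Theorem 3.* Choose $\theta=\frac12(p\tau_\delta)^{-1/(2k+1)}$. Then

$$\tau_\delta\Delta^2=\frac{4C_0^2}b\cdot\frac{2e\,p\tau_\delta\,\theta^{2k+1}}r\lesssim\frac1b=\frac{4ep}r\,(p\tau_\delta)^{1/(2k+1)} .$$

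With (11) and (12), this proves one branch of the minimum in $\Psi_k$.

For the other branch, use the exact variant when $k\ge1$. Since $|J|=k$, every $\mathbf a_Q$ with $|Q|>k$ vanishes. The output equals $\mathbf f(U)$, so unlearning is exact, and (10) and (11) give risk $O(p^2+1/k)$. When $k=0$, the constant output $0$ has risk $O(1)$. ∎

*Proof of Theorem 6.* With $\theta=1/2$, we have $1/b\le4ep$ and $\tau_\delta\Delta^2\le4C_0^2/b^2$. By (12), it suffices to improve (11) to $O(1/n+1/b^2)$.

By (9), replacing one sample changes $\mathbf f(\emptyset)$ by at most $2C_0/n$. The Efron–Stein inequality bounds its variance by $O(1/n)$.

For the bias, fix $J$ with $|J|\ge b/2$ and an index $i\in J$. Write $\mathbf v=\mathbf v(J)$, and let $\mathbf v'$ be the minimizer after resampling $z_i$. Stationarity and symmetry give $\mathbb E\nabla\ell(\mathbf v;z_i)=0$. Independence gives $\mathbb E\nabla\ell(\mathbf v';z_i)=\mathbb E\nabla F(\mathbf v)$. Thus $\|\mathbb E\nabla F(\mathbf v)\|\le2MC_0/b$ by (9). Moreover,

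$$\|\nabla F(\mathbf v)-\nabla^2F(\mathbf w^*)(\mathbf v-\mathbf w^*)\|\le\tfrac H2\|\mathbf v-\mathbf w^*\|^2 .$$

Taking expectations and inverting the Hessian gives $\|\mathbb E\mathbf v-\mathbf w^*\|=O_{M,H}(1/b)$. The event $|J|<b/2$ adds $O(1/b)$ to the bias. ∎

### B.5 Proofs of Corollaries 4 and 5

*Proof of Corollary 4.* The lower bound is trivial if $k\ge m$. Otherwise Theorem 1 gives $p/r\lesssim K(1/n+p^2)$. Rearranging,

$$Kr\gtrsim(1/m+m/n)^{-1}\ge\tfrac12\min\{m,n/m\}.$$

For the converse, if $k=m$, use the table of retrained minimizers. Otherwise $(p\tau_\delta)^{1/(2k+1)}\le e$ and $p/r\le p^2$, and Theorem 3 applies. ∎

*Proof of Corollary 5.* For $\gamma'<1/r$, the second summand of $\Psi_k(t)$ is at most $\gamma'$ exactly when

$$p\le r\gamma'\,(r\gamma't)^{-1/(2r)}.$$

The first summand is at most $\gamma'$ exactly when $p\le\sqrt{\gamma'}$. Apply Theorems 2 and 3 with $\gamma'$ a suitable constant multiple of $\gamma$, and use $1\le r^{1/(2r)}\le2$. ∎
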